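# The Learning Rate as a Quadratic Variation Penalty: Implicit Risk Sensitivity of Continuous-time q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia (2024) makes continuous-time q-learning risk-sensitive by adding $\epsilon/2$ times the realized quadratic variation of the value process to the temporal difference. This paper asks whether $\epsilon$ is the risk sensitivity that the learner ends up with. We study a tabular learner with constant learning rate $\alpha$, temperature $\lambda$, and Boltzmann exploration at temperature $\lambda_b$. As training proceeds and the table is refined, its value function and policy converge to the solution of the exponential-form control problem with coefficient
$$\epsilon^*=\epsilon+\frac{\alpha}{2\lambda}-\frac{\alpha}{\lambda_b}.$$
The formula is exact for every $\alpha>0$, does not depend on the environment, and allows control of both drift and volatility. In particular, ordinary soft Q-learning solves a risk-averse problem when run on-policy and a risk-seeking one under uniform exploration. It solves the intended problem when it explores at twice its own temperature. We prove finite-time error bounds, with polynomial cost when the table is trained backward in time.

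***Keywords:*** risk-sensitive control, continuous-time reinforcement learning, quadratic variation penalty, constant learning rate, overestimation, hot stove effect

## 1 Introduction

Continuous-time reinforcement learning (RL) models the environment as a controlled diffusion, rewards randomized actions with an entropy bonus (Wang et al., 2020), and learns by enforcing martingale conditions (Jia and Zhou, 2023). Jia (2024) extends this approach to the risk-sensitive objective $\frac1\epsilon\log\mathbb E\,e^{\epsilon\cdot\text{total reward}}$. Only one term of the algorithm changes: the temporal difference (TD) acquires $\epsilon/2$ times the quadratic variation (QV) of the value process. The same paper finds, in Merton's problem, that the product of the learning rate and the temperature sets the speed of learning.

The QV also has a second role: it is the variance of the TD noise. A learner with a constant learning rate never averages this noise away, so its estimates fluctuate with a variance proportional to the QV. Two familiar effects turn fluctuations into bias. Maximizing over noisy estimates favors noisy actions. Sampling according to those estimates disfavors them, because an underestimated action is seldom retried. This raises a question: *does the learning noise act as a QV penalty of its own, and which control problem does the learner then solve?*

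Our primary contribution is an exact answer for tabular q-learning with a finely resolved action set. The two effects combine into one QV term, which propagates through the Bellman recursion just as the explicit penalty does. The learner solves Jia's problem with coefficient
$$\epsilon^*=\epsilon+\frac{\alpha}{2\lambda}-\frac{\alpha}{\lambda_b}.\tag{1}$$
Thus the *ratio* of the learning rate to the temperature is a risk sensitivity. For a learner designed to be risk-neutral ($\epsilon=0$), the outcome is as follows.

| Exploration | $\lambda_b$ | $\epsilon^*$ | Problem solved |
|---|---|---|---|
| on-policy | $\lambda$ | $-\alpha/(2\lambda)$ | risk-averse |
| twice the temperature | $2\lambda$ | $0$ | risk-neutral |
| uniform | $\infty$ | $+\alpha/(2\lambda)$ | risk-seeking |

Our second contribution is quantitative. For the online algorithm, where all entries are learned simultaneously with one learning rate, we bound the error of the last iterate from an arbitrary initial table. The constants depend on the time step $\Delta t$. When the table is trained backward in time, polynomially many transitions in $1/\Delta t$ give an error of order $\Delta t$.

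### Related literature

The equivalence between the exponential objective and a QV penalty goes back to Skiadas (2003), and its use for learning is due to Jia (2024). In discrete time, exponential utility is learned by modified Q-learning rules (Borkar, 2002; Thoppe et al., 2026). In these works the designer puts the risk attitude into the objective.

That adaptive sampling creates risk aversion is known as the hot stove effect (March, 1996; Denrell and March, 2001; Denrell, 2024). The closest work is Denrell (2005, 2007). For a bandit learner with exponentially weighted averages and logit choice, he finds the long-run law of the estimate. With Gaussian payoffs, the choice probability is a logit of the mean less a multiple of the variance. The reweighting behind our Definition 1 is his idea. Haupt and Narayanan (2024) prove risk aversion for the $\varepsilon$-greedy bandit algorithm and give corrections, including a square-root reweighting of rewards. These results concern problems without a state. To obtain a control problem, one must show that the backed-up *value* carries the penalty, even though each target depends on other fluctuating estimates.

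Overestimation in Q-learning was identified by Thrun and Schwartz (1993). Remedies include double estimators (van Hasselt, 2010), variance-based corrections (Lee et al., 2013), and tuning the temperature of the backup (Fox et al., 2016; Liang et al., 2021). For constant step sizes, Zhang and Xie (2024) and Zhang et al. (2024) characterize the leading term of the bias as the step size tends to zero. They fix a finite discounted problem and sample independently of the estimates.

We work in the many-action regime and allow the sampling to depend on the estimates. To our knowledge, this gives the first exact identification of the control problem that constant-step Q-learning solves in place of the intended one, and the first proof of the cancellation at $\lambda_b=2\lambda$.

### Structure of the paper

Section 2 introduces the model and the learner. Section 3 states the main results. Section 4 treats backward training and finite Markov decision processes (MDPs). Section 5 gives two examples, and Section 6 concludes. The proofs are in the Appendix.

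## 2 Problem Formulation

The state space is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and the action set is $\mathcal A=[0,1]^{d'}$. We write $A\circ B$ for the inner product of matrices, $W_1$ for the Wasserstein distance, and $\nu(f)=\int f\,d\nu$. For a random function on $\mathbb T^d$, let $\|f\|_2^2=\mathbb E\int f(x)^2dx$. A *test function* is a 1-Lipschitz map $g:\mathcal A\to[-1,1]$.

### 2.1 Model-based formulation

The state $X$ and the cumulative reward $R$ follow
$$dX_s=b\,ds+\sigma\,dW_s,\qquad dR_s=r\,ds+\varsigma^\top dW_s,\tag{2}$$
where $W$ is a Brownian motion and the coefficients are evaluated at $(s,X_s,a_s)$. The reward noise $\varsigma$ may vanish.

**Assumption 1.** The functions $b,\sigma,r,\varsigma$ are $C^\infty$ on $[0,T]\times\mathbb T^d\times\mathcal A$, the terminal reward $h$ is $C^\infty$ on $\mathbb T^d$, and $\sigma\sigma^\top$ is everywhere positive definite.

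Under a stochastic policy $\boldsymbol\pi(a|t,x)$, the generator of $(X,R)$ is averaged over actions. For a temperature $\lambda>0$, the risk-sensitive objective is
$$\frac1\epsilon\log\mathbb E\Big[\exp\Big\{\epsilon\Big(R_T-R_t+h(X_T)+\lambda\int_t^T\operatorname{Ent}\boldsymbol\pi(\cdot|s,X_s)\,ds\Big)\Big\}\,\Big|\,X_t=x\Big],\tag{3}$$
where $\operatorname{Ent}\pi=-\int\pi\log\pi\,da$. For $\epsilon=0$, it is the expected total reward including the entropy term. For smooth $\varphi$, put
$$q^\epsilon[\varphi]=\partial_t\varphi+b\cdot\nabla\varphi+\tfrac12\sigma\sigma^\top\circ\nabla^2\varphi+r+\tfrac\epsilon2|\sigma^\top\nabla\varphi+\varsigma|^2 .$$
The last term is the QV penalty on $\varphi(s,X_s)+R_s$.

**Proposition 1.** For every $\epsilon\in\mathbb R$ there is a unique $J^\epsilon\in C^\infty([0,T]\times\mathbb T^d)$ such that
$$\int_{\mathcal A}e^{q^\epsilon[J^\epsilon](t,x,a)/\lambda}\,da=1,\qquad J^\epsilon(T,\cdot)=h.\tag{4}$$

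By Jia (2024, Theorem 1), applied with $R$ appended to the state, $J^\epsilon$ is the optimal value of (3) and $\boldsymbol\pi^\epsilon=e^{q^\epsilon[J^\epsilon]/\lambda}$ is the optimal policy. Our proofs use only (4).

### 2.2 Reinforcement learning formulation

Fix $\epsilon\in\mathbb R$, a learning rate $\alpha>0$, and an exploration temperature $\lambda_b\in(0,\infty]$. Let $\Delta t=T/N<1/\alpha$ and $t_i=i\Delta t$, and set
$$\eta=\alpha\Delta t,\qquad \tau=\lambda\Delta t,\qquad \tau_b=\lambda_b\Delta t.$$
Divide $\mathbb T^d$ into $M$ equal cubes $E$ with centers $x_E$. Divide $\mathcal A$ into $K$ equal cubes with centers $a_1,\dots,a_K$. Let $\ell$ be the largest diameter of all these cubes.

The learner stores a table $Q(i,E,k)$, and we call $Q(i,E,\cdot)$ a *row*. Its value function is
$$J(t_i,x)=\tau\log\frac1K\sum_{k=1}^Ke^{Q(i,E,k)/\tau}\quad(x\in E),\qquad J(t_N,\cdot)=h .$$
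Its policy gives $a_k$ probability proportional to $e^{Q(i,E,k)/\tau}$.

**Algorithm 1 (online q-learning).** Start from any table with entries bounded in absolute value by $A_0$. In each episode, draw $X_0$ uniformly. Then, for $i=0,\dots,N-1$:

1. Let $E$ contain $x=X_{t_i}$. Draw $k$ with probability proportional to $e^{Q(i,E,k)/\tau_b}$.
2. Apply $a_k$ on $[t_i,t_{i+1})$. Observe $X'=X_{t_{i+1}}$ and the reward increment $\Delta R$, clipped to $[-1,1]$.
3. Put $D=\Delta R+J(t_{i+1},X')-J(t_{i+1},x)$ and $Y=\Delta R+J(t_{i+1},X')+\frac\epsilon2D^2$.
4. Replace $Q(i,E,k)$ by $(1-\eta)Q(i,E,k)+\eta Y$.

Let $J_n$ and $\boldsymbol\pi_n$ be the value function and policy after $n$ episodes. We write $\boldsymbol\pi(g|t,x)$ for the mean of $g$ under a policy.

For $\epsilon=0$ this is ordinary soft Q-learning. In general it is a tabular form of Algorithm 1 in Jia (2024). Indeed, $q=(Q-J)/\Delta t$ satisfies $\frac1K\sum_ke^{q/\lambda}=1$, and the visited entry of $Q/\Delta t$ moves by $\alpha$ times the TD error
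$$J(t_{i+1},X')-J(t_i,x)+\Delta R-q\,\Delta t+\tfrac\epsilon2D^2.$$
We have made two small changes. The squared increment uses $J(t_{i+1},\cdot)$ at both ends, and rewards are clipped. When $\varsigma=0$, the clipping is inactive for small $\Delta t$.

## 3 Implicit Risk Sensitivity

### 3.1 Definition of the implicit certainty equivalent

The following reasoning motivates the definition, and Theorem 1 justifies it. Suppose an entry receives independent copies $Y_j$ of a target $Y$. Observed at its own visits, it has the stationary law
$$\mu=\text{law of }\ \eta\sum_{j\ge0}(1-\eta)^jY_j .$$
An entry with value $y$ waits for its next visit for a time proportional to $e^{-y/\tau_b}$. At a fixed moment of training, its law should therefore be
$$\nu(dy)=e^{-y/\tau_b}\mu(dy)\big/\mu(e^{-\cdot/\tau_b}).\tag{5}$$
The value of a long row averages $e^{y/\tau}$ over many such entries.

**Definition 1.** For a bounded random variable $Y$, let $\Lambda_Y(\theta)=\log\mathbb Ee^{\theta Y}$. Its *implicit certainty equivalent* is
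$$\rho(Y)=\tau\log\nu(e^{\cdot/\tau})=\tau\sum_{j\ge0}\Big[\Lambda_Y\big(\theta_1(1-\eta)^j\big)-\Lambda_Y\big(\theta_0(1-\eta)^j\big)\Big],\tag{6}$$
where
$$\theta_0=-\frac\eta{\tau_b}=-\frac\alpha{\lambda_b},\qquad\theta_1=\frac\eta\tau-\frac\eta{\tau_b}=\frac\alpha\lambda-\frac\alpha{\lambda_b}.$$

The two expressions in (6) agree by independence of the $Y_j$. We also write $\rho(F)$ when $Y$ has law $F$. The first expression shows that $|\rho(Y)|\le\|Y\|_\infty$ and that $\rho(Y+v)=\rho(Y)+v$ for constants $v$.

### 3.2 Characterization of the limit

Consider one transition from $(t_i,x)$ under the constant action $a$. For bounded measurable $\psi$, define
$$D_\psi=\Delta R+\psi(X')-\psi(x),\qquad G_\psi=D_\psi+\tfrac\epsilon2D_\psi^2,\qquad\mathcal T_i\psi(x,a)=\psi(x)+\rho(G_\psi).$$
Starting from $\bar J_N=h$, set
$$\bar J_i=\tau\log\int_{\mathcal A}e^{\mathcal T_i\bar J_{i+1}/\tau}da,\qquad\bar q_i=\frac{\mathcal T_i\bar J_{i+1}-\bar J_i}{\Delta t},\qquad\bar{\boldsymbol\pi}_i=e^{\bar q_i/\lambda}.\tag{7}$$
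The entries of the table keep fluctuating. The value function nevertheless concentrates, and so does the policy as a measure on $\mathcal A$.

**Theorem 1.** Fix $\Delta t$. There are $C_\Delta,c_\Delta>0$, independent of $M,K,n$, such that for all $i<N$ and all test functions $g$,
$$\|J_n(t_i,\cdot)-\bar J_i\|_2+\|\boldsymbol\pi_n(g|t_i,\cdot)-\bar{\boldsymbol\pi}_i(g|\cdot)\|_2\le C_\Delta\big(\ell+K^{-1/2}+e^{-c_\Delta n/(MK)}\big).$$

In general $\rho$ is not the certainty equivalent of an exponential utility. Over a short step of a diffusion, however, only two cumulants contribute at order $\Delta t$, and the second is the QV.

**Theorem 2.** Let $\epsilon^*$ be given by (1). There are $C,\Delta_0>0$, depending only on the model and $(\epsilon,\alpha,\lambda,\lambda_b)$, such that for $\Delta t\le\Delta_0$ and $i<N$,
$$\|\bar J_i-J^{\epsilon^*}(t_i,\cdot)\|_\infty+\|\bar q_i-q^{\epsilon^*}[J^{\epsilon^*}](t_i,\cdot,\cdot)\|_\infty\le C\Delta t.$$

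Since $\bar{\boldsymbol\pi}_i=e^{\bar q_i/\lambda}$, these two theorems and the triangle inequality give the main result.

**Theorem 3.** For $\Delta t\le\Delta_0$, all $M,K,n$, all $i<N$ and all test functions $g$,
$$\begin{aligned}&\|J_n(t_i,\cdot)-J^{\epsilon^*}(t_i,\cdot)\|_2+\|\boldsymbol\pi_n(g|t_i,\cdot)-\boldsymbol\pi^{\epsilon^*}(g|t_i,\cdot)\|_2\\&\qquad\le C\Delta t+C_\Delta\big(\ell+K^{-1/2}+e^{-c_\Delta n/(MK)}\big).\end{aligned}$$
In particular, as $n\to\infty$, then $\ell\to0$, and then $\Delta t\to0$, Algorithm 1 solves problem (3) with coefficient $\epsilon^*$.

This gives two ways to remove the distortion without reducing the learning rate or knowing the environment.

- **Change the exploration.** We have $\epsilon^*=\epsilon$ if and only if $\lambda_b=2\lambda$. The learner should sample actions in proportion to the square root of its policy, whatever the value of $\alpha$.
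- **Change the penalty.** To solve (3) with a desired coefficient $\epsilon_0$, run the algorithm with $\epsilon=\epsilon_0-\alpha/(2\lambda)+\alpha/\lambda_b$. Under uniform exploration, Jia's penalty with $\epsilon=-\alpha/(2\lambda)$ cancels the overestimation of risk-neutral soft Q-learning in the limit.

## 4 Extensions

### 4.1 Backward training at polynomial cost

Our proof of Theorem 1 gives a constant $C_\Delta$ that grows at least exponentially in $1/\Delta t$. The phenomenon does not require tables of that size.

**Algorithm 2 (backward training).** For $i=N-1,\dots,0$ and each cell $E$, set every entry of row $(i,E)$ to $J(t_{i+1},x_E)$. Then repeat steps 1–4 of Algorithm 1 exactly $LK$ times, each time starting from $(t_i,x_E)$ with fresh noise.

**Theorem 4.** There are $C,\Delta_0>0$, depending only on the model and $(\epsilon,\alpha,\lambda,\lambda_b)$, with the following property. Suppose that
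$$\Delta t\le\Delta_0,\qquad\ell\le\Delta t^3,\qquad L\ge\Delta t^{-12},\qquad K\ge ML^4.$$
For each test function $g$, with probability at least $1-C\Delta t$, the output of Algorithm 2 satisfies
$$\max_{i<N}\sup_x\Big(|J(t_i,x)-J^{\epsilon^*}(t_i,x)|+|\boldsymbol\pi(g|t_i,x)-\boldsymbol\pi^{\epsilon^*}(g|t_i,x)|\Big)\le C\Delta t.$$

For fixed dimensions, the number $NMLK$ of transitions can therefore be polynomial in $1/\Delta t$. The exponents have not been optimized.

### 4.2 Contrast with discrete time

Consider an episodic MDP with a fixed horizon, a fixed finite state set, $K$ arbitrary actions, and rewards in $[-1,1]$. Suppose that all initial and transition probabilities are at least $p_0>0$. Run soft Q-learning with any $\eta\in(0,1)$, $\tau>0$ and $\tau_b\in(0,\infty]$, from a table bounded by $A_0$.

**Proposition 2.** Define $\bar J_N=0$ and
$$\bar J_i(x)=\tau\log\frac1K\sum_k\exp\Big\{\frac1\tau\rho\big(\Delta R+\bar J_{i+1}(X')\,\big|\,i,x,k\big)\Big\}.$$
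Then $\mathbb E|J_n(i,x)-\bar J_i(x)|^2\le C(K^{-1}+e^{-cn/K})$, with $C,c>0$ independent of $K$ and $n$.

If $\tau_b\ge\tau$, then $\theta_0\le0\le\theta_1$. Formula (6) then expresses $\rho$ as a convex combination of exponential certainty equivalents $\Lambda_Y(\theta)/\theta$. It is a monotone additive statistic in the sense of Mu et al. (2024). So the discrete-time learner has a mixture of risk sensitivities. For diffusions the mixture can be replaced by its mean, because $q^\epsilon[\varphi]$ is affine in $\epsilon$.

At $\tau_b=2\tau$ we have $\theta_0=-\theta_1$. Hence $\rho(Y)=\mathbb EY$ whenever $Y$ is symmetric about its mean. Skewed targets can leave a bias, which disappears in the diffusion limit.

## 5 Applications

### 5.1 Merton's investment problem

An investor holds a fraction $a\in[0,1]$ of wealth in a stock with drift $\mu_S$ and volatility $\sigma_S$. The rest earns the rate $r_f$. Following Jia (2024), take $R$ to be log-wealth and encode relative risk aversion $\gamma$ by $\epsilon=1-\gamma$. Then
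$$r=r_f+(\mu_S-r_f)a-\tfrac12\sigma_S^2a^2,\qquad|\varsigma|=\sigma_Sa,\qquad h=0.$$
No state is needed, so let $X$ be an independent Brownian motion on the circle. The function $J^{\epsilon^*}$ depends only on time. By Theorem 3, the limiting policy has density proportional to
$$\exp\Big\{\frac1\lambda\Big[(\mu_S-r_f)a-\frac{\gamma^*}2\sigma_S^2a^2\Big]\Big\},\qquad\gamma^*=\gamma-\frac\alpha{2\lambda}+\frac\alpha{\lambda_b}.$$
For $\gamma^*>0$, this is a truncated Gaussian with center $(\mu_S-r_f)/(\gamma^*\sigma_S^2)$. An on-policy learner with $\alpha=2\gamma\lambda$ centers its policy at half the Merton proportion. A uniformly exploring learner with $\alpha>2\gamma\lambda$ acts as an investor with convex utility.

Reducing $\alpha$, $\lambda$ and $\lambda_b$ by a common factor leaves $\gamma^*$ unchanged. There is no conflict with Theorems 4 and 5 of Jia (2024), which concern a two-parameter q-function and decreasing step sizes.

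### 5.2 Drift control with equally risky actions

Let $dX_s=(a_s-\frac12)ds+dW_s$ on the circle, with $r=\varsigma=0$ and a nonconstant $h$. At each state, all actions have the same QV rate $|\partial_xJ|^2$. A variance penalty applied separately at each state, with the value function held fixed, would leave the policy unchanged.

The learned policy does change. It is proportional to $\exp\{a\,\partial_xJ^{\epsilon^*}/\lambda\}$, and expanding (4) at $t=T$ gives
$$\partial_xJ^{\epsilon^*}-\partial_xJ^0=\epsilon^*(T-t)\,h'h''+O\big((T-t)^2\big).$$
Since $h'h''\not\equiv0$, the policy differs from the risk-neutral optimum whenever $\epsilon^*\ne0$. Near the horizon, the on-policy learner with $\epsilon=0$ is pushed away from states where $h$ is steep. Here the whole distortion comes from propagating the implicit penalty through the value function.

## 6 Discussions

For a finely resolved table, a constant learning rate changes the objective by a QV term with an explicit coefficient. Overestimation contributes $\alpha/(2\lambda)$ and the hot stove effect contributes $-\alpha/\lambda_b$. Both add to the coefficient chosen by the designer.

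The result has three limitations. First, it relies on having many separately learned entries in each row. We do not claim (1) for small action sets or for parameterizations that share information between actions. Second, the horizon is finite, which lets us control the time layers one after another. Discounted and ergodic problems need another argument. Third, we obtain polynomial cost only for backward training. Whether Algorithm 1 admits a polynomial bound after a suitable initialization remains open.

## Appendix A. The Ground Truth Solution

We prove Proposition 1 using the following form of the Evans–Krylov theory (Krylov, 1987, Chapter 6). Consider
$$\partial_tu+\sup_\omega\big(A^\omega\circ\nabla^2u+B^\omega\cdot\nabla u+c^\omega u+f^\omega\big)=0$$
on $[0,T]\times\mathbb R^d$. Suppose that, uniformly in $\omega$, the matrices are uniformly elliptic and the coefficients are bounded in $C^2$. Suppose also that the terminal datum is bounded in $C^3$. Then there is a unique bounded solution in $C^{1+\vartheta/2,2+\vartheta}$ for some $\vartheta\in(0,1)$. Its norm is bounded in terms of these data and $\|u\|_\infty$, independently of $T$.

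For $H\ge1$, let $\Pi_H$ be the set of densities on $\mathcal A$ with $\int\pi\log\pi\le H$. Consider
$$\sup_{\pi\in\Pi_H}\int_{\mathcal A}\big(q^\epsilon[J]-\lambda\log\pi\big)\pi\,da=0,\qquad J(T,\cdot)=h.\tag{8}$$
For $\epsilon=0$ this has the form above. For $\epsilon\ne0$, the substitution $u=\operatorname{sgn}(\epsilon)e^{\epsilon J}$ gives that form, with $f^\pi=0$ and
$$A^\pi=\tfrac12\int\sigma\sigma^\top\pi,\qquad B^\pi=\int(b+\epsilon\sigma\varsigma)\pi,\qquad c^\pi=\epsilon\int\big(r+\tfrac\epsilon2|\varsigma|^2-\lambda\log\pi\big)\pi.$$
The solution is periodic by uniqueness.

Entropy on $\mathcal A$ is nonpositive and vanishes at the uniform density. So for a large $C$ independent of $H$, the functions $\pm C(1+T-t)$ are a supersolution and a subsolution of (8). Comparison shows that the substitution can be inverted and that $\|J\|_\infty$ is bounded independently of $H$.

In the variables $(Ht,\sqrt H\,x)$, all data are bounded uniformly in $H$. Hence $|\nabla J|^2+|\nabla^2J|\le CH$, and $a\mapsto q^\epsilon[J]$ is $CH$-Lipschitz. The density proportional to $e^{q^\epsilon[J]/\lambda}$ is therefore at most $CH^{d'}$, so it belongs to $\Pi_H$ for large $H$. This density maximizes the integral in (8) over all densities, with value $\lambda\log\int e^{q^\epsilon[J]/\lambda}da$. Thus $J$ solves (4).

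After taking logarithms, (4) is a smooth, uniformly parabolic equation. Schauder estimates give $J\in C^\infty$. The difference of two smooth solutions solves a linear parabolic equation with zero terminal value, which gives uniqueness. ∎

## Appendix B. Proofs of Statements

### B.1 Proof of Theorem 1 and Proposition 2

In this subsection $\eta,\tau,\tau_b$ are fixed, and constants may depend on them. Let $I=[-B,B]$ and $w(y)=e^{y/\tau_b}$. Let $w_-$ and $w_+$ be the minimum and maximum of $w$ on $I$. For a law $F$ on $I$, define
$$Pf(y)=\int f\big((1-\eta)y+\eta y'\big)F(dy'),\qquad\mathcal G=w(P-\mathrm{Id}),\qquad S_t=e^{t\mathcal G}.$$
The operator $\mathcal G$ is bounded on $C(I)$ and $C^1(I)$, uniformly in $F$. Since $\mu P=\mu$, the law $\nu$ in (5) satisfies $\nu(\mathcal Gf)=0$. Hence $\nu$ is invariant for $S_t$.

#### Stage 1: One entry

The next proof combines a gradient bound with a coupling, in the manner of Hairer and Mattingly (2008).

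**Lemma 1.** There are $C,c>0$, independent of $F$, such that $\|S_tf\|_{C^1}\le Ce^{-2ct}\|f\|_{C^1}$ whenever $\nu(f)=0$.

*Proof.* Let $v=S_tf$. Differentiating $\partial_tv=\mathcal Gv$ in $y$ gives
$$\partial_tv'=\big[(1-\eta)\mathcal G-\eta w\big]v'+w'(Pv-v).$$
The operator in brackets generates a semigroup of norm at most $e^{-\eta w_-t}$ on $C(I)$. Also $|Pv-v|\le\operatorname{osc}v\le\operatorname{osc}f$. With $\gamma_0=e^{-\eta w_-}$ and $A=1+\|w'\|_\infty$, Duhamel's formula yields
$$\|(S_1f)'\|_\infty\le\gamma_0\|f'\|_\infty+A\operatorname{osc}f.\tag{9}$$

Put $\delta=(1-\gamma_0)/(4A)$, and choose $j$ with $2B(1-\eta)^j\le\delta$. Couple two copies of the jump process using two independent Poisson clocks. When the first, of rate $w_-$, rings, both copies jump with the same target. The second, of rate $w_+-w_-$, supplies the remaining jumps by thinning.

With probability $p_*=e^{-w_+}w_-^j/j!$, the first clock rings exactly $j$ times in $[0,1]$ and the second is silent. The copies then end within distance $\delta$. Therefore
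$$\operatorname{osc}S_1f\le(1-p_*)\operatorname{osc}f+p_*\delta\|f'\|_\infty.\tag{10}$$
By (9) and (10), $S_1$ contracts the seminorm $\operatorname{osc}f+\frac{p_*}{2A}\|f'\|_\infty$ by the factor $\max\{1-p_*/2,(1+\gamma_0)/2\}<1$. On the invariant subspace $\{\nu(f)=0\}$, this seminorm is equivalent to the $C^1$ norm, uniformly in $F$. ∎

#### Stage 2: One row with perturbed targets

Let $(Q_n)$ be an $I^K$-valued process adapted to $(\mathcal F_n)$. Given $\mathcal F_n$, it is left unchanged with probability $1-p_n$. Otherwise an index $k$ is drawn with probability $w(Q_{n,k})/Z_n$, where $Z_n=\sum_kw(Q_{n,k})$. That entry is replaced by $(1-\eta)Q_{n,k}+\eta Y$ with $Y\sim F_{n,k}$. The number $p_n$ and the laws $F_{n,k}$ on $I$ are $\mathcal F_n$-measurable.

**Lemma 2.** Suppose $p/\kappa\le p_n\le\kappa p$ for constants $0<p\le1\le\kappa$. Let $F_1,\dots,F_K$ be fixed laws on $I$, and put $d_n=\max_kW_1(F_{n,k},F_k)$. For fixed $g_k\in[-1,1]$, let
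$$e_n=\frac1K\sum_kg_k\big(e^{Q_{n,k}/\tau}-e^{\rho(F_k)/\tau}\big).$$
Then, with $\beta=1-c'p/K$,
$$\mathbb Ee_n^2\le C\Big(\beta^n+\frac1K+\frac pK\sum_{l<n}\beta^{n-1-l}\,\mathbb Ed_l^2\Big).$$
The constants $C$ and $c'\in(0,1)$ depend only on $B,\eta,\tau,\tau_b,\kappa$.

*Proof.* Let $\mathcal H$ be the Hilbert space of functions on $[0,\infty)$ with norm
$$\|u\|^2=\int_0^\infty(u^2+\dot u^2)e^{2ct}dt,$$
where $c$ comes from Lemma 1. We have $|u(0)|\le\|u\|$. If $u,\dot u\in\mathcal H$, integration by parts gives
$$\langle u,\dot u\rangle=-\tfrac12\big(u(0)^2+\dot u(0)^2\big)-c\|u\|^2\le-c\|u\|^2.\tag{11}$$

Attach the index $k$ to the objects built from $F_k$. Let $f_k=e^{\cdot/\tau}-e^{\rho(F_k)/\tau}$, so that $\nu_k(f_k)=0$. For $y\in I$, let $U_k(y)$ be the function $t\mapsto g_kS^k_tf_k(y)$. Apply Lemma 1 to $f_k$, $\mathcal G_kf_k$ and $\mathcal G_k^2f_k$. It shows that $U_k:I\to\mathcal H$ is bounded and Lipschitz, uniformly in $k$, and that $\dot U_k(y)\in\mathcal H$.

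Put $u_n=\frac1K\sum_kU_k(Q_{n,k})$. Then $e_n=u_n(0)$, and a visit changes $u_n$ by at most $C/K$ in norm. The conditional mean increment is
$$\frac{p_n}{Z_n}\cdot\frac1K\sum_kw(Q_{n,k})\int\big[U_k((1-\eta)Q_{n,k}+\eta y)-U_k(Q_{n,k})\big]F_{n,k}(dy).$$
With $F_k$ in place of $F_{n,k}$, the $k$th summand equals $\dot U_k(Q_{n,k})$, because $\mathcal G_kS_t^k=\partial_tS_t^k$. Hence
$$\mathbb E[u_{n+1}-u_n|\mathcal F_n]=\frac{p_n}{Z_n}(\dot u_n+\zeta_n),\qquad\|\zeta_n\|\le Cd_n.$$
Using (11), Young's inequality and $Kw_-\le Z_n\le Kw_+$, we obtain
$$\begin{aligned}\mathbb E\big[\|u_{n+1}\|^2\big|\mathcal F_n\big]&\le\|u_n\|^2+\frac{p_n}{Z_n}\big(-c\|u_n\|^2+Cd_n^2\big)+\frac{Cp_n}{K^2}\\&\le\beta\|u_n\|^2+\frac{Cp}K\Big(d_n^2+\frac1K\Big).\end{aligned}$$
Take expectations and iterate from $\|u_0\|\le C$. ∎

#### Stage 3: Induction over time

Define
$$B_N=\max\{A_0,\|h\|_\infty\},\qquad B_i=1+B_{i+1}+\tfrac{|\epsilon|}2(1+2B_{i+1})^2.$$
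All targets and entries at time $t_i$, as well as $J_n(t_i,\cdot)$ and $\bar J_i$, are bounded by $B_i$. Take $B=B_0$.

Each $\bar J_i$ is Lipschitz, by backward induction. Indeed, suppose $\bar J_{i+1}$ is Lipschitz. Synchronous coupling of (2) shows that the law of $\bar J_{i+1}(x)+G_{\bar J_{i+1}}$ is $W_1$-Lipschitz in $(x,a)$. For variables with values in $I$,
$$|\Lambda_Y(\theta)-\Lambda_{Y'}(\theta)|\le|\theta|e^{2B|\theta|}\,\mathbb E|Y-Y'|,$$
so $\rho$ is $W_1$-Lipschitz by (6). Thus $\mathcal T_i\bar J_{i+1}$ and $\bar J_i$ are Lipschitz.

By the two-sided Gaussian bounds for uniformly parabolic equations (Aronson, 1968), the one-step transition densities on the torus lie in $[1/\kappa,\kappa]$. Here $\kappa$ depends on $\Delta t$ but not on the time, state or action. Let $\mathcal F_n$ be the history of the first $n$ episodes. Given $\mathcal F_n$, the density of $X_{t_i}$ in the next episode has the same bounds.

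Fix a row $(i,E)$. At time $t_i$ of that episode, neither this row nor any later row has yet been updated. The row therefore satisfies the hypotheses of Lemma 2 with $p=1/M$. Its target law $F_{n,k}$ is a mixture over starting points $x\in E$, with mixing density at most $\kappa^2M$.

Choose $F_k$ to be the law of the target from $(t_i,x_E,a_k)$ with $\bar J_{i+1}$ in place of $J_n(t_{i+1},\cdot)$. Then $\rho(F_k)=\mathcal T_i\bar J_{i+1}(x_E,a_k)$. Let $v_n=J_n(t_{i+1},\cdot)-\bar J_{i+1}$. Exchanging these two value functions changes a target by at most $C(|v_n(X')|+|v_n(x)|)$. Moving its starting point to $x_E$ then costs at most $C\ell$ in $W_1$. Hence
$$d_n(E)\le C\Big(\ell+\int_{\mathbb T^d}|v_n|+M\int_E|v_n|\Big),$$
and the Cauchy–Schwarz inequality gives
$$\frac1M\sum_E\mathbb Ed_n(E)^2\le C\big(\ell^2+\|v_n\|_2^2\big).$$

Assume inductively that
$$\|v_n\|_2^2\le C\big(\ell^2+K^{-1}+e^{-cn/(MK)}\big)\quad\text{for all }n.\tag{12}$$
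This holds for $i=N-1$, since then $v_n=0$. Average Lemma 2 over $E$, once with $g_k=1$ and once with $g_k=g(a_k)$. Summing the geometric series bounds $\frac1M\sum_E\mathbb Ee_n(E)^2$ by the right side of (12), with new constants. For $x\in E$, the Lipschitz bounds give
$$\frac1K\sum_kg(a_k)e^{\rho(F_k)/\tau}=\int_{\mathcal A}g(a)\,e^{\mathcal T_i\bar J_{i+1}(x,a)/\tau}da+O(\ell).$$
For $g=1$, these averages and $\frac1K\sum_ke^{Q_{n,k}/\tau}$ lie in $[e^{-B/\tau},e^{B/\tau}]$, where the logarithm and the reciprocal are Lipschitz. This proves the bound for the value and the policy at time $t_i$, and completes the induction.

For Proposition 2, repeat the argument with each state as its own cell and with sums over actions in place of integrals. The bound $p_0$ replaces the density bounds. No starting point is moved and no integral is approximated, so the terms in $\ell$ are absent. ∎

### B.2 Proof of Theorem 2

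From now on, constants do not depend on $\Delta t$, which is assumed small. We write $\varphi_i=\varphi(t_i,\cdot)$. The operator $\mathcal T_i$ need not be monotone. Following the method of Strang (1964), we combine local stability with a higher-order approximate solution.

**Lemma 3 (consistency).** Uniformly for $\varphi$ in bounded subsets of $C^\infty([0,T]\times\mathbb T^d)$,
$$\mathcal T_i\varphi_{i+1}=\varphi_i+\Delta t\,q^{\epsilon^*}[\varphi]+\Delta t^2\chi[\varphi]+O(\Delta t^3).$$
The right side is evaluated at $(t_i,x,a)$. Here $\chi[\varphi]$ is a polynomial in finitely many derivatives of $\varphi$, with smooth coefficients independent of $\Delta t$.

*Proof.* Let $\psi=\varphi_{i+1}$, $G=G_\psi$ and $z=\sigma^\top\nabla\psi+\varsigma$. The variable $G$ is bounded, and $\mathbb EG^6=O(\Delta t^3)$ by the Burkholder–Davis–Gundy inequality. Clipping occurs with probability $O(\Delta t^j)$ for every $j$, so removing it changes each moment of $G$ by $O(\Delta t^3)$.

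Without clipping, $G^p$ is a smooth function of $(X_{t_{i+1}},R_{t_{i+1}})$, with derivatives of polynomial growth. It vanishes to order $p$ at the starting point. Three applications of Dynkin's formula give
$$\mathbb EG^p=m_p\Delta t+m_p'\Delta t^2+O(\Delta t^3),\qquad1\le p\le5,$$
where
$$m_1=b\cdot\nabla\psi+\tfrac12\sigma\sigma^\top\circ\nabla^2\psi+r+\tfrac\epsilon2|z|^2,\qquad m_2=|z|^2,\qquad m_3=m_4=m_5=0.$$
Expand the exponential to fifth order and take logarithms. For $\theta$ in a bounded set,
$$\Lambda_G(\theta)=\Delta t\big(m_1\theta+\tfrac12m_2\theta^2\big)+\Delta t^2\sum_{p=1}^5m_p''\theta^p+O(|\theta|\Delta t^3).$$
The coefficients $m_p'$ and $m_p''$ are polynomials in derivatives of $\psi$ at $x$, with smooth coefficients.

The operation $\Lambda\mapsto\rho$ in (6) is linear. It sends a function bounded by $|\theta|$ to a number bounded by $(\lambda/\alpha)(|\theta_0|+|\theta_1|)$. It sends $\theta^p$ to
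$$\omega_p=\frac\lambda\alpha\cdot\frac{\eta\,(\theta_1^p-\theta_0^p)}{1-(1-\eta)^p},$$
which is smooth in $\eta$ near zero. In particular,
$$\omega_1=1,\qquad\omega_2=\frac{\theta_0+\theta_1}{2-\eta}=\epsilon^*-\epsilon+O(\Delta t).$$
So the coefficient of $\Delta t$ in $\rho(G)$ is $m_1+\frac12(\epsilon^*-\epsilon)|z|^2$. Expanding the $\omega_p$ in $\eta=\alpha\Delta t$, and $\psi$ and its derivatives around $t_i$, gives the claim. ∎

**Lemma 4 (stability).** If $\|\psi\|_{C^2}\le A$ and $e$ is measurable with $\|e\|_\infty\le\Delta t$, then
$$\|\mathcal T_i(\psi+e)-\mathcal T_i\psi\|_\infty\le(1+C_A\Delta t)\|e\|_\infty.$$

*Proof.* For $s\in[0,1]$, let $D=D_{\psi+se}$ and $G=G_{\psi+se}$. Itô's formula and the bound on $e$ give
$$|D|\le C,\qquad|\mathbb ED|+\mathbb ED^2\le C\Delta t.\tag{13}$$
Put $\theta_{l,j}=\theta_l(1-\eta)^j$ and $\Gamma_{l,j}=e^{\theta_{l,j}G}/\mathbb Ee^{\theta_{l,j}G}$ for $l=0,1$. Define
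$$\Gamma=\tau\sum_j\big(\theta_{1,j}\Gamma_{1,j}-\theta_{0,j}\Gamma_{0,j}\big),\qquad V=\Gamma\,(1+\epsilon D).$$
Differentiating (6) term by term gives
$$\frac d{ds}\mathcal T_i(\psi+se)=(1-\mathbb EV)\,e(x)+\mathbb E[V\,e(X')].\tag{14}$$

The coefficients in $\Gamma$ sum to one, and their absolute values have a bounded sum. Also $|\Gamma_{l,j}-1|\le C(|D|+\mathbb E|D|)$. Hence $\mathbb E\Gamma=1$, $|\Gamma|\le C$ and $\mathbb E(\Gamma-1)^2\le C\Delta t$. Together with (13), this gives
$$|\mathbb EV-1|=|\epsilon|\,\big|\mathbb ED+\mathbb E[(\Gamma-1)D]\big|\le C\Delta t,\qquad\mathbb E(V-1)^2\le C\Delta t.$$
Every real $v$ satisfies $|v|\le v+\frac12(v-1)^2$, so $\mathbb E|V|\le1+C\Delta t$. Now integrate (14) over $s$. ∎

We now prove Theorem 2. Write $J^*=J^{\epsilon^*}$, $q^*=q^{\epsilon^*}[J^*]$ and $z^*=\sigma^\top\nabla J^*+\varsigma$. For a smooth function $\xi$, put
$$q_1=\partial_t\xi+(b+\epsilon^*\sigma z^*)\cdot\nabla\xi+\tfrac12\sigma\sigma^\top\circ\nabla^2\xi+\chi[J^*].$$
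Choose $\xi$ so that $\int q_1e^{q^*/\lambda}da=0$ and $\xi(T,\cdot)=0$. This is a linear, uniformly parabolic problem with smooth coefficients, so it has a smooth solution.

Set $\varphi=J^*+\Delta t\,\xi$. Lemma 3 and the choice of $\xi$ give
$$\begin{gathered}\mathcal T_i\varphi_{i+1}=\varphi_i+\Delta t\,(q^*+\Delta t\,q_1)+O(\Delta t^3),\\\int_{\mathcal A}e^{(q^*+\Delta t\,q_1)/\lambda}da=1+O(\Delta t^2).\end{gathered}\tag{15}$$
Let $\delta_i=\|\bar J_i-\varphi_i\|_\infty$, so that $\delta_N=0$. The map $f\mapsto\tau\log\int e^{f/\tau}da$ is 1-Lipschitz in the supremum norm. By (15) and Lemma 4,
$$\delta_i\le(1+C\Delta t)\,\delta_{i+1}+C\Delta t^3\qquad\text{whenever }\delta_{i+1}\le\Delta t.\tag{16}$$
For small $\Delta t$, backward induction gives $\delta_i\le C'\Delta t^2\le\Delta t$ for every $i$. This proves the bound on $\bar J_i$. Applying Lemma 4 and (15) once more gives $\mathcal T_i\bar J_{i+1}-\bar J_i=\Delta t\,q^*+O(\Delta t^2)$, which is the bound on $\bar q_i$. ∎

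### B.3 Proof of Theorem 4

We need a counterpart of Lemma 2 with constants independent of $\Delta t$.

**Lemma 5.** Suppose $|G_k|\le A$ and $|\mathbb EG_k|+\mathbb EG_k^2\le A\Delta t$ for $k=1,\dots,K$. Start a row at zero and update it $LK$ times as in Algorithm 1, using independent copies of $G_k$ as the targets for entry $k$. If $\Delta t$ is small and $L\ge\Delta t^{-12}$, then $|\rho(G_k)|\le C\tau$, and for fixed $g_k\in[-1,1]$,
$$\mathbb P\Big(\Big|\frac1K\sum_kg_k\big(e^{Q_k/\tau}-e^{\rho(G_k)/\tau}\big)\Big|>C\Delta t^2\Big)\le\frac{CL^3}{K\Delta t^4}.$$

*Proof.* The hypotheses give $|\Lambda_{G_k}(\theta)|\le C|\theta|\Delta t$ for $\theta$ in any bounded set. Hence $|\rho(G_k)|\le C\tau$.

We work in the variable $y=Q/\tau$. An update is then $y\mapsto(1-\eta)y+(\alpha/\lambda)G_k$, and $w(y)=e^{\lambda y/\lambda_b}$. The same bound on $\Lambda_{G_k}$ shows that each exponential moment of $y$ under $\mu_k$ is bounded independently of $\Delta t$.

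Following Athreya and Karlin (1968), run independent jump processes $y^k_t$ with generators $\mathcal G_k$, all started at zero. For fixed $\Delta t$ they stay in a compact interval. After the $LK$th ring of their combined clocks, the vector $(y^k)$ has the law of the trained row. Let $\mathcal N^k_t$ count the rings of clock $k$. We omit $k$ in the first two steps.

*Step 1: moments.* For fixed $u\ne0$, convexity gives
$$Pe^{uy}\le e^{(1-\eta)uy+C\eta}\le(1-\eta)e^{uy}+\eta e^C.$$
Therefore $\mathcal G\cosh(uy)\le\eta w(y)\big(e^C-\cosh(uy)\big)\le C'$, since the middle expression is positive only on a fixed bounded set. It follows that $\mathbb E\cosh(uy_t)\le1+C't$. Apply this with $10u$ and use Jensen's inequality to get
$$\mathbb Ee^{u|y_t|}\le C_u(1+t)^{1/10}.\tag{17}$$
The martingale $\mathcal N_t-\int_0^tw(y_s)ds$ has second moment $\mathbb E\mathcal N_t$. Using (17) and $\mathbb Ew\ge1/\mathbb Ew^{-1}$, we obtain for $t\ge1$
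$$C^{-1}t^{9/10}\le\mathbb E\mathcal N_t\le Ct^{11/10},\qquad\mathbb E\mathcal N_t^2\le Ct^{21/10}.\tag{18}$$

*Step 2: bias.* Let $f(y)=e^y-e^{\rho(G)/\tau}$, so that $\mu(f/w)=0$. Couple the chain with kernel $P$ started at $y$ to a stationary copy, using the same targets. Their distance shrinks by the factor $1-\eta$ at each step. Since $|(f/w)'(y)|\le Ce^{C|y|}$, the moment bounds for $\mu$ give
$$|P^j(f/w)(y)|\le C(1-\eta)^je^{C|y|}.$$
Thus $\Phi=-\sum_{j\ge0}P^j(f/w)$ satisfies $\mathcal G\Phi=f$ and $|\Phi(y)|\le C\eta^{-1}e^{C|y|}$.

Multiplying the clock rate by $s>0$ is a change of measure:
$$\mathbb E\Phi(y_{st})=\mathbb E\Big[\Phi(y_t)\,s^{\mathcal N_t}e^{-(s-1)\int_0^tw(y_v)dv}\Big].$$
Differentiating at $s=1$ gives
$$t\,\mathbb Ef(y_t)=\mathbb E\Big[\Phi(y_t)\Big(\mathcal N_t-\int_0^tw(y_v)dv\Big)\Big].$$
By Cauchy–Schwarz, (17) and (18), we have $|\mathbb Ef(y_t)|\le C\eta^{-1}t^{-2/5}$ for $t\ge1$. This is at most $C\Delta t^2$ for all $t\ge L^{2/3}$.

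*Step 3: fluctuations.* Let $S=L^{4/3}$ and
$$\Xi_t=\frac1K\sum_kg_k\big(e^{y_t^k}-\mathbb Ee^{y^k_t}\big).$$
Each summand is a martingale plus the time integral of a centered variable. The bracket rate and the drift of $e^{y_t^k}$ are bounded by $Ce^{C|y_t^k|}$. Independence, Doob's inequality, Cauchy–Schwarz in time and (17) give
$$\mathbb E\sup_{t\le S}\Xi_t^2\le CS^{21/10}/K\le CL^3/K.$$
For large $L$, (18) shows that the mean of $\frac1K\sum_k\mathcal N_t^k$ is at most $L/2$ at $t=L^{2/3}$ and at least $2L$ at $t=S$. At both times its variance is at most $CL^3/K$. So the $LK$th ring falls in $[L^{2/3},S]$, except with probability $CL^3/K$. Combine this with Step 2 and Chebyshev's inequality for $\sup_{t\le S}|\Xi_t|$. ∎

We now prove Theorem 4. Let $\varphi$ be as in (15), and put $\delta_i=\|J(t_i,\cdot)-\varphi_i\|_\infty$ for the output $J$ of Algorithm 2. Condition on the rows at times later than $t_i$, and suppose $\delta_{i+1}\le\Delta t$. Write $\psi=J(t_{i+1},\cdot)$.

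After subtracting $\psi(x_E)$, row $(i,E)$ starts at zero and has targets $G_\psi$. By (13), these satisfy the hypotheses of Lemma 5. Apply that lemma with $g_k=1$ and with $g_k=g(a_k)$. Outside the exceptional events,
$$J(t_i,x_E)=\tau\log\frac1K\sum_ke^{\mathcal T_i\psi(x_E,a_k)/\tau}+O(\Delta t^3).$$
By Lemma 4, replacing $\psi$ with $\varphi_{i+1}$ costs at most $(1+C\Delta t)\delta_{i+1}$. The Riemann sum for the integral in (15) has error $O(\ell)$, and $\varphi_i$ varies by $O(\ell)$ on $E$. Since $\ell\le\Delta t^3$, the recursion (16) holds for these $\delta_i$ as long as no exceptional event occurs.

There are $NM$ rows. Summing the conditional probabilities of a first failure bounds the total failure probability by
$$\frac{CNML^3}{K\Delta t^4}\le\frac C{L\Delta t^5}\le C\Delta t.$$
On the remaining event, $\delta_i\le C\Delta t^2$ for every $i$, which proves the bound on the value. Lemma 4 and (15) then give
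$$\mathcal T_i\psi(x_E,a_k)=\varphi_i(x_E)+\Delta t\,q^*(t_i,x_E,a_k)+O(\Delta t^2).$$
Dividing the two weighted sums from Lemma 5 yields $\boldsymbol\pi(g|t_i,x)=\int g\,e^{q^*(t_i,x,a)/\lambda}da+O(\Delta t)$ for $x\in E$, which is the bound on the policy. ∎
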